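# A SHORT PROOF OF THE EXPONENTIAL BOUND FOR PENALIZED LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this article, we give a short, self-contained proof of the exponential bound of Shen (1998, Theorem 1) for penalized likelihood ratios, with independent observations, a general non-negative penalty and an integral condition on the Hellinger bracketing entropy. We approximate each density from above only, so that the links of the resulting chain have one sign. Markov's inequality then replaces both truncation and Bernstein's inequality. The entropy condition needs a correction to its range of integration: an example shows that the theorem is false as printed. We prove the bound, with explicit constants, under the corrected condition. We also prove it under the printed condition, read as an unsigned integral, after the radius and the penalization coefficient are multiplied by constants.

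*Key words and phrases:* Bracketing, chaining, exponential bound, Hellinger distance, penalization.

## 1. Introduction

Maximizing a likelihood over a large parameter space tends to overfit the data, and a penalty is a common remedy. The resulting estimate is accurate if the penalized likelihood ratio is small at all parameters far from the true one. Theorem 1 of Shen (1998) gives an exponential bound of this kind from the bracketing entropy of the sublevel sets of the penalty, with no boundedness condition on the likelihood ratios. In this article, we derive this bound from first principles.

We first recall how such bounds have been proved. At a single level of approximation, Markov's inequality and a union bound suffice (see e.g., Barron and Cover (1991)), but an entropy integral calls for many levels. Shen (1998) truncates the log-likelihood ratios from below, partitions the parameter space by both distance and penalty, and applies an inequality of Wong and Shen (1995) to each piece. A second approach averages each density with the true one and applies a maximal inequality of Bernstein type (Birgé and Massart (1993), van de Geer (2000), Massart (2007)). In both approaches, the underlying inequality is proved by chaining with adaptive truncation, as in Ossiander (1987). Pollard (2002) and van de Geer and Lederer (2013) give streamlined treatments that retain this device. Truncated ratios and Bernstein norms are also the tools in the recent work of Tian and Shen (2026) and Kaji (2026), respectively.

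Our proof rests on the observation that the truncation is unnecessary. Along a decreasing sequence of upper brackets, every step subtracts a non-negative function. Only the lower tail of its sample mean matters, and this tail is sub-Gaussian as soon as the second moment is finite. Linearizing the logarithm at the coarsest bracket then gives a bound that holds at all Hellinger distances at once. Thus the two truncations, Bernstein's inequality and the partition by distance all disappear. The proof of the bound quotes no result from empirical process theory.

Several ingredients are borrowed. Running minima of brackets, and the summation of their entropies, appear in van de Geer and Lederer (2013, Section 6), where they are followed by adaptive truncation. The lower tail inequality is known (see Maurer (2003)). Averaging root densities is a variant of the device of Birgé and Massart (1993), and the partition by penalty follows Shen (1998). To our knowledge, the use of the sign of the links in place of truncation is new.

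Let $Y_1,\ldots,Y_n$ be independent, where $Y_i$ has density $p_i(\theta_0,\cdot)$ with respect to a measure $\mu_i$ and $\theta_0\in\Theta$. Given a penalty $J:\Theta\to[0,\infty)$ and a coefficient $\lambda_n>0$, put $\tilde L_n(\theta)=n^{-1}\sum_{i=1}^n\log p_i(\theta,Y_i)-\lambda_nJ(\theta)$. A penalized maximum likelihood estimate (PMLE) with tolerance $a_n\ge0$ is any $\hat\theta_n$ such that

$$\tilde L_n(\hat\theta_n)\ge\sup_{\theta\in\Theta}\tilde L_n(\theta)-a_n.\tag{1.1}$$

We are concerned with the likelihood criterion only. The results of Shen (1998) on other criteria and on posterior distributions have different hypotheses and are not treated here.

The article has five sections. Section 2 gives two examples, the second of which shows why the printed entropy condition must be corrected. Section 3 states the results, and Section 4 works out the examples. Section 5 contains the proofs.

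## 2. Examples

**Example 1. Density estimation**

Let $Y_1,\ldots,Y_n$ have common density $\theta_0^2$ on $[0,1]$. For $0<\gamma\le1$, let $J(\theta)=\sup_{x\ne y}|\theta(x)-\theta(y)|/|x-y|^\gamma$ and $\Theta=\{\theta\ge0:\int\theta^2=1,\ J(\theta)<\infty\}$. Let $r_n$ equal $n^{-\gamma/(2\gamma+1)}$, $n^{-1/4}(\log n)^{1/2}$ or $n^{-\gamma/2}$ according as $\gamma>1/2$, $\gamma=1/2$ or $\gamma<1/2$.

**Proposition 1.** *There is a constant $C_\gamma$ with the following property. If $n\ge2$, $\lambda_n\ge C_\gamma r_n^2$, $\eta_n^2=3\lambda_n\max(J(\theta_0),1)$ and $a_n\le\eta_n^2/16$, then*

$$P^*(\|\hat\theta_n-\theta_0\|_2\ge\eta_n)\le4\exp(-2^{-12}n\eta_n^2),$$

*where $P^*$ denotes outer probability.*

These are the three rates in Shen (1998, Example 1, Case 2), including the two for which the entropy integral diverges at zero.

**Example 2. Two-valued densities**

Let $p(\theta_0,\cdot)$ be the uniform density on $[0,1]$. The other parameters are the finite unions of intervals $B\subset[0,1]$ of total length $1/8$, with $p(B,\cdot)=16/9$ on $B$ and $8/9$ elsewhere. Fix $0<\varepsilon\le1/10$, and set $\lambda_n=\varepsilon^2/4$, $J(\theta_0)=0$ and $J(B)=2/\varepsilon^2$.

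**Proposition 2.** *This model satisfies the printed hypotheses of Theorem 1 of Shen (1998), recalled in Section 3.2, for every $n$ and all $c_1,c_2>0$. Yet for every sample, the penalized likelihood ratio exceeds one at some parameter whose Hellinger distance from $\theta_0$ exceeds $1/10$.*

The probability that should decay exponentially in $n$ is therefore equal to one. Some correction to the printed statement is unavoidable.

## 3. Convergence Properties

### 3.1. Penalized MLEs

By a function we mean a vector $g=(g_1,\ldots,g_n)$, where $g_i$ is measurable on the sample space of $Y_i$. Operations and inequalities are coordinatewise and pointwise. Put $\langle g,g'\rangle=n^{-1}\sum_i\int g_ig_i'\,d\mu_i$ and $\|g\|^2=\langle g,g\rangle$. The root density $f_\theta=(p_i^{1/2}(\theta,\cdot))_{i\le n}$ has norm one. The Hellinger distance used by Shen (1998) satisfies

$$h(\theta_0,\theta)=n^{-1}\sum_{i=1}^n\Big[\int\big(p_i^{1/2}(\theta,\cdot)-p_i^{1/2}(\theta_0,\cdot)\big)^2d\mu_i\Big]^{1/2}\le\|f_\theta-f_{\theta_0}\|.$$

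A bracket is a set $\{g:g^l\le g\le g^u\}$, and its width is $\|g^u-g^l\|$. Let $H(t,\mathcal F)$ be the logarithm of the least number of brackets of width at most $t$ that cover $\mathcal F$, with $H=0$ for the empty class. Write $\mathcal F(k)=\{f_\theta:J(\theta)\le k\}$ and

$$\Psi(L,\mathcal F)=\frac1L\int_0^{L^{1/2}}H^{1/2}\big(\max(t,L/16),\mathcal F\big)\,dt.$$

**Assumption A′.** For the given $\varepsilon>0$ and some $0<c_1\le1$,

$$\sup_{k\ge1}\Psi\big(c_1\varepsilon^2+\lambda_n(k-1),\mathcal F(k)\big)\le2^{-10}n^{1/2}.\tag{3.1}$$

**Theorem 1.** *Let Assumption* A′ *hold, and let $\max(J(\theta_0),1)\lambda_n\le c_3\varepsilon^2$ with $0<c_3<1/2$. Then*

$$P^*\Big(\sup_{h(\theta_0,\theta)\ge\varepsilon}\ \prod_{i=1}^n\frac{p_i(\theta,Y_i)e^{-\lambda_nJ(\theta)}}{p_i(\theta_0,Y_i)e^{-\lambda_nJ(\theta_0)}}\ge e^{-n\varepsilon^2/16}\Big)\le4\exp(-2^{-12}n\varepsilon^2).\tag{3.2}$$

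This is the conclusion of Shen's theorem with $c_4=1/16$, $c_5=2^{-12}$ and the factor $4$ in place of $7$. It holds for every $n$, and the observations need not be identically distributed.

**Corollary 1.** *Let Assumption* A′ *hold, fix $0<c_3<1/2$, and put $\eta_n^2=\max\{\varepsilon^2,\lambda_n\max(J(\theta_0),1)/c_3\}$. If $a_n\le\eta_n^2/16$ in* (1.1)*, then*

$$P^*\big(h(\theta_0,\hat\theta_n)\ge\eta_n\big)\le4\exp(-2^{-12}n\eta_n^2).$$

### 3.2. The printed entropy condition

Shen (1998) imposes the same condition on $\lambda_n$, together with the following one in place of Assumption A′.

**Assumption A.** For some $c_1,c_2>0$ and every $k\ge1$,

$$\int_L^{L^{1/2}}H^{1/2}(t,\mathcal F(k))\,dt\le c_2n^{1/2}L,\qquad L=c_1\varepsilon^2+\lambda_n(k-1).\tag{3.3}$$

For $L>1$ we read the left side as the integral over the interval between the two limits. A signed integral would leave the densities with large penalty entirely arbitrary.

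In the original proof, the lower limit of integration carries a constant factor that is missing from (3.3). Assumption A′ restores such a factor and makes the constants explicit. Indeed, since $H$ is non-increasing,

$$L\,\Psi(L,\mathcal F)\le2\int_{L/32}^{L^{1/2}}H^{1/2}(t,\mathcal F)\,dt\qquad\text{for }L\le256.$$

In this range, (3.1) follows from (3.3) with lower limit $L/32$ and $c_2=2^{-11}$. For larger $L$, where that interval eventually collapses, (3.1) asks only that $H(L/16,\mathcal F(k))\le2^{-20}nL$.

Alternatively, one can keep Assumption A, with arbitrary constants, and move the correction to the conclusion.

**Theorem 2.** *Let Assumption* A *hold, and let $\max(J(\theta_0),1)\lambda_n\le c_3\varepsilon^2$ with $0<c_3<1/2$. Put $M=\max(2^8,2^{24}c_2^2)$. Then Assumption* A′ *and* (3.2) *hold with $\varepsilon^2$ replaced by $M\max(c_1,1)\varepsilon^2$ and $\lambda_n$ replaced by $M\lambda_n$.*

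The correction therefore changes neither the rate of convergence nor the order of the penalization coefficient.

## 4. Applications

We now prove the two propositions of Section 2.

**Example 1. Density estimation**

Let $\alpha=1/\gamma$. The functions on $[0,1]$ that are bounded by $2$ and have $\gamma$-Hölder constant at most $1$ have sup-norm entropy at most $C t^{-\alpha}$ for all $t>0$, where $C$ depends only on $\gamma$ (Kolmogorov and Tihomirov (1959)). If $J(\theta)\le k$ and $k\ge1$, then $\theta/k$ is such a function, because $\min\theta\le1$. Hence $H(t,\mathcal F(k))\le C(2k/t)^\alpha$.

Take $c_1=1$ and $\varepsilon^2=\lambda_n$, so that $L=\lambda_nk$. Integration shows that the left side of (3.1) is at most a constant times

$$\lambda_n^{-(2+\alpha)/4},\qquad\lambda_n^{-1}\{1+\log_+(16\lambda_n^{-1/2})\},\qquad\lambda_n^{-\alpha/2}$$

for $\alpha<2$, $\alpha=2$ and $\alpha>2$, respectively. Thus (3.1) holds when $C_\gamma$ is large enough, and Corollary 1 with $c_3=1/3$ gives Proposition 1.

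**Example 2. Two-valued densities**

The condition on $\lambda_n$ holds with $c_3=1/4$. For $k<2/\varepsilon^2$, the class $\mathcal F(k)$ has one element and zero entropy. For $k\ge2/\varepsilon^2$, both $L$ and $L^{1/2}$ are at least $1/2-\lambda_n>0.4$. All the root densities lie in the bracket with constant ends $\sqrt8/3$ and $4/3$, whose width is less than $0.4$. So the integral in (3.3) vanishes for every $k$.

On the other hand, $h^2(\theta_0,B)\ge(1/8)(4/3-1)^2>1/100$ for every $B$. Any sample is contained in some $B$, and the penalized likelihood ratio at this $B$ is $(16/9)^ne^{-n/2}>1$. This proves Proposition 2.

## 5. Appendix

Write $s=f_{\theta_0}$, $E_ng=n^{-1}\sum_ig_i(Y_i)$ and $\bar Eg=n^{-1}\sum_iEg_i(Y_i)$. Almost surely $s_i(Y_i)>0$ for all $i$, so ratios need only be defined where $s>0$. We use the relations

$$\bar E(g/s)=\langle g,s\rangle,\qquad\bar E(|gg'|/s^2)\le\|g\|\,\|g'\|.$$

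**Lemma 1.** *Let $x,\delta>0$, let $V>0$ satisfy $\bar EV<\infty$, and let $W\ge0$ satisfy $\bar EW^2\le\delta^2$. Each of the inequalities*

$$E_n\log V\le\bar EV-1+x,\qquad E_nW\ge\bar EW-\delta\sqrt{2x}$$

*fails with probability at most $e^{-nx}$.*

**Proof.** By independence and $y\le e^{y-1}$, we have $E\prod_iV_i(Y_i)\le\exp\{n(\bar EV-1)\}$. Markov's inequality gives the first assertion. For the second, apply the first to $V=e^{-tW}\le1-tW+t^2W^2/2$ with $t=\sqrt{2x}/\delta$. ∎

**Lemma 2.** *Let $L>0$, and let $\mathcal F$ be a class of root densities with $\Psi(L,\mathcal F)\le2^{-10}n^{1/2}$. Outside an event of probability at most $2\exp(-2^{-12}nL)$,*

$$E_n\log(f^2/s^2)\le-\frac{15}{16}\|f-s\|^2+\frac L4\qquad\text{for all }f\in\mathcal F.$$

**Proof.** Put $\delta_j=2^{-j}L^{1/2}/16$, and let $m$ be the first $j\ge0$ with $\delta_j\le L/16$. For each $j\le m$, fix a minimal cover of $\mathcal F$ by brackets of width at most $\max(\delta_j,L/16)$. Let $e^{H_j}$ be its size, and put $\sigma_j=(H_j/n+2^{-12}L)^{1/2}$. Comparing the $j$th term below with the integral over $[\delta_j/2,\delta_j]$, we get

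$$\sum_{j=0}^m\delta_j\sigma_j\le2n^{-1/2}L\,\Psi(L,\mathcal F)+2\delta_0\,2^{-6}L^{1/2}\le\frac L{256}.\tag{5.1}$$

*The chain.* Given $f\in\mathcal F$, choose from each cover a bracket containing $f$. Let $u_j$ be the minimum of the upper ends chosen at levels $0,\ldots,j$. Then

$$u_0\ge\cdots\ge u_m\ge f,\qquad\|u_j-f\|\le\delta_j\ \ (j<m),\qquad\|u_m-f\|\le L/16.$$

Define

$$V=\frac{u_0+s}{2s},\qquad W_j=\frac{u_{j-1}-u_j}{u_0+s}\quad(1\le j\le m).$$

Since $0\le W_j\le(u_{j-1}-f)/s$, we have $\bar EW_j^2\le\delta_{j-1}^2$. Since $\sqrt{fs}\le(u_m+s)/2$,

$$\frac14\log\frac{f^2}{s^2}\le\log\frac{u_m+s}{2s}=\log V+\log\Big(1-\sum_{j=1}^mW_j\Big)\le\log V-\sum_{j=1}^mW_j.\tag{5.2}$$

*The deviations.* As $f$ varies, there are at most $e^{H_0}$ functions $V$ and at most $e^{H_0+\cdots+H_j}$ functions $W_j$. Apply Lemma 1 to each $V$ with $x=\sigma_0^2$, and to each $W_j$ with $x=\sigma_0^2+\cdots+\sigma_j^2$. With $y=\exp(-2^{-12}nL)$, the probability that any of these inequalities fails is at most $\min(1,y+y^2+\cdots)\le2y$. Outside this event, (5.2) gives, for every $f$,

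$$E_n\log\frac{f^2}{s^2}\le4\bar E\Big(V-1-\sum_{j=1}^mW_j\Big)+4\sigma_0^2+4\sqrt2\sum_{j=1}^m\delta_{j-1}\sum_{l=0}^j\sigma_l.\tag{5.3}$$

By (5.1), $\sigma_0\le L^{1/2}/16$. Interchanging the sums bounds the double sum by $4\sum_l\delta_l\sigma_l\le4L/256$. So the last two terms of (5.3) total at most $(4+16\sqrt2)L/256\le27L/256$.

*The mean.* The sum of the $W_j$ telescopes, and

$$V-1-\sum_{j=1}^mW_j=\frac{u_m-s}{2s}+\frac{(u_0-u_m)(u_0-s)}{2s(u_0+s)}.$$

The last fraction is positive only where $u_0>s$, so it is at most $(u_0-u_m)|u_0-s|/(4s^2)$. Put $d=\|f-s\|$. Then $2\langle f-s,s\rangle=-d^2$. Also $\|u_0-u_m\|\,\|u_0-s\|\le\delta_0(d+\delta_0)$, the left side being zero when $m=0$. Hence the first term on the right of (5.3) is at most

$$2\langle u_m-s,s\rangle+\delta_0(d+\delta_0)\le-d^2+\frac L8+\frac{d^2}{16}+5\delta_0^2=-\frac{15}{16}d^2+\frac{37L}{256}.$$

Adding $27L/256$ proves the lemma. ∎

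**Proof of Theorem 1.** For $l=2,3,\ldots$, put $L_l=l\varepsilon^2/2$ and define $k_l$ by $L_l=c_1\varepsilon^2+\lambda_n(k_l-1)$. Since $c_1\le1$, we have $k_l\ge1$, so Lemma 2 applies to each pair $(L_l,\mathcal F(k_l))$. Let $q=\exp(-2^{-12}n\varepsilon^2)$. We may assume $q\le1/4$, as (3.2) is trivial otherwise. The exceptional events then have total probability at most

$$\sum_{l\ge2}2q^{l/2}=\frac{2q}{1-q^{1/2}}\le4q.$$

Suppose none of them occurs. Given $\theta$ with $h(\theta_0,\theta)\ge\varepsilon$, take the least $l\ge2$ with $J(\theta)\le k_l$. Then $L_l\le3\varepsilon^2/2+\lambda_nJ(\theta)$. This is clear for $l=2$, and follows from $k_{l-1}<J(\theta)$ for $l>2$. Since $\|f_\theta-s\|\ge\varepsilon$,

$$\tilde L_n(\theta)-\tilde L_n(\theta_0)\le-\frac{15}{16}\varepsilon^2+\frac{L_l}4-\lambda_nJ(\theta)+c_3\varepsilon^2\le-\Big(\frac9{16}-c_3\Big)\varepsilon^2.$$

The product in (3.2) equals $\exp\{n(\tilde L_n(\theta)-\tilde L_n(\theta_0))\}$, and $9/16-c_3>1/16$. This proves (3.2). ∎

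**Proof of Corollary 1.** Replacing $\varepsilon$ by $\eta_n$ in $c_1\varepsilon^2+\lambda_n(k-1)$ has the same effect as increasing $k$, and $\mathcal F(k)$ increases with $k$. So Assumption A′ holds at $\eta_n$. By (1.1), $\tilde L_n(\hat\theta_n)-\tilde L_n(\theta_0)\ge-\eta_n^2/16$. Now apply Theorem 1 at $\eta_n$. ∎

**Proof of Theorem 2.** Fix $k\ge1$, let $L$ be as in (3.3), and write $G(t)=H^{1/2}(t,\mathcal F(k))$. We claim that

$$I=\int_0^{L^{1/2}}G(\max(t,16L))\,dt\le4c_2n^{1/2}L.$$

If $L\le1/4$, then $2L\le L^{1/2}$, and

$$I\le2L\,G(2L)+\int_{2L}^{L^{1/2}}G(t)\,dt\le2\int_L^{L^{1/2}}G(t)\,dt\le2c_2n^{1/2}L.$$

If $L>1/4$, apply (3.3) at the index $k'>k$ that corresponds to $16L$. The interval $[4L^{1/2},16L]$ has length at least $8L$, and $\mathcal F(k)\subset\mathcal F(k')$, so $G(16L)\le2c_2n^{1/2}$. Hence $I=L^{1/2}G(16L)\le4c_2n^{1/2}L$, and the claim holds in both cases.

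Since $ML/16\ge16L$, the substitution $t\mapsto M^{1/2}t$ and the monotonicity of $G$ give

$$\Psi(ML,\mathcal F(k))\le\frac{M^{1/2}I}{ML}\le4c_2M^{-1/2}n^{1/2}\le2^{-10}n^{1/2}.$$

This is Assumption A′ for the rescaled pair, with $\min(c_1,1)$ in place of $c_1$. The condition involving $c_3$ is preserved by the rescaling, so Theorem 1 applies. ∎
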